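\documentclass[reqno,12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Spectral Optimality in Two-view Models]{A Short Proof of Spectral Optimality for Correlated Two-view Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

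\begin{abstract}
Du, Hu and Lepsveridze proved that explicit spectral algorithms reach the information-theoretic threshold in high-dimensional canonical correlation analysis and in the correlated spiked Wigner and Wishart models. We give a short, self-contained proof of their theorem, including the outlier locations, the eigenvector overlaps, the parameter-free algorithm and the lower bounds. The three statistics turn out to be instances of one matrix pencil with a rank-one perturbation in each view. One Schur complement at a large real argument determines its limiting resolvent, and completing a square evaluates this limit at the spectral edge. No stability analysis of the self-consistent equations near the spectrum is needed.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A rank-one signal in a large noisy matrix becomes visible in the spectrum only when its strength passes a critical value \cite{BBP,BGN}. If two matrices with correlated signals are observed, the signals may be recoverable from the pair even though each matrix is useless by itself. Two questions arise: how much correlation is required, and which matrix should be diagonalized?

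Du, Hu and Lepsveridze \cite{DHL} answered both questions for three Gaussian models. For each they wrote down a block matrix $W$ that acquires an informative top eigenvector once the correlation exceeds a threshold $\kappa$, and they showed that no procedure succeeds below $\kappa$. Their paper has more than 130 pages. About 80 of these are spent on resolvent limits and outliers, which are worked out separately for each model.

In this work, we prove the same theorem by a single argument, in which the model enters through a few constants and some $2\times2$ algebra. Apart from textbook facts, the only external input is Gordon's comparison inequality.

\subsection{Model and problem formulation}
Each model has hidden vectors $a,b$, observed matrices $U,V$ and a correlation $\rho\in[0,1]$. We write $\cP_\rho$ for the joint law, $\PP_\rho$ for the law of $(U,V)$, and $\QQ$ for the null law.

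\subsubsection{Canonical correlation model (CCA)}
Let $n/m\to\tau_m$ and $n/k\to\tau_k$, with limits in $(0,\infty)$. The vectors $a\in\RR^m$ and $b\in\RR^k$ are independent uniform unit vectors. Given $(a,b)$, the $n$ rows of $[\,\sqrt m\,U\ \ \sqrt k\,V\,]$ are independent centered Gaussian vectors with covariance
\[
\begin{pmatrix}I_m&\rho\,ab^\top\\ \rho\,ba^\top&I_k\end{pmatrix}.
\]
Here $\QQ=\PP_0$.

\subsubsection{Correlated spiked Wigner model (CSWig)}
The pairs $\sqrt n(a_\ell,b_\ell)$, $\ell\le n$, are independent pairs of standard Gaussians with correlation $\rho$. We observe
\[
U=\alpha\,aa^\top+\Xi_1,\qquad V=\beta\,bb^\top+\Xi_2,
\]
where $\Xi_1,\Xi_2$ are independent GOE matrices with off-diagonal variance $1/n$. The null law is that of $(\Xi_1,\Xi_2)$. In this model we set $\tau=1$.

\subsubsection{Correlated spiked Wishart model (CSWish)}
Let $n/m\to\tau\in(0,\infty)$, and draw $a,b$ as in CSWig with $m$ in place of $n$. We observe
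\[
U=\sqrt{\alpha/m}\,ua^\top+\Xi_1,\qquad V=\sqrt{\beta/m}\,vb^\top+\Xi_2,
\]
where $u,v\sim\cN(0,I_n)$ and the $n\times m$ matrices $\Xi_i$ have $\cN(0,1/m)$ entries, all independent. The null law is again that of $(\Xi_1,\Xi_2)$. We call CSWig and CSWish the \emph{spiked models}.

\subsubsection{Statistical questions}
A test achieves \emph{strong detection} if its error probabilities under $\PP_\rho$ and $\QQ$ both tend to zero. An estimator with $\|\hat a\|,\|\hat b\|\le1$ achieves \emph{high-probability weak recovery} if, for some fixed $\delta>0$, the event $\ang{\hat a,a}^2+\ang{\hat b,b}^2\ge\delta$ has probability tending to one. It achieves \emph{positive-probability weak recovery} if this probability stays away from zero.

\subsection{Main results}
The four theorems below are due to \cite{DHL} and carry the same numbers there. The first summarizes the other three.

\begin{theorem}[Informal]
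Each of the three models has a threshold $\kappa$. Above it, a spectral algorithm that is not told $\rho,\alpha,\beta$ achieves strong detection and high-probability weak recovery. Below it, strong detection and positive-probability weak recovery are impossible.
\end{theorem}

We write w.h.p.\ for ``with probability tending to one''. For random quantities, $o(1)$ means convergence to zero in probability, while $O(1)$ and $\Omega(1)$ mean upper and lower bounds by positive constants that hold w.h.p. Eigenvalues are listed in decreasing order.

\begin{theorem}[CCA model]\label{thm:cca}
Put $\kappa=(\tau_m\tau_k)^{-1/4}$, $\lambda_*=(1-\kappa^2)/\kappa$ and
\[
W=\begin{pmatrix}-\kappa U^\top U&U^\top V\\ V^\top U&-\kappa V^\top V\end{pmatrix}.
\]
\begin{itemize}
\item Suppose $\rho>\kappa$, and let $\cS(z)$ be the deterministic $2\times2$ matrix in \eqref{eq:S}.
\begin{enumerate}[label=(\roman*)]
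\item The function $\det\cS$ has exactly one zero $\lambda_\out$ in $(\lambda_*,\infty)$, and
\[
\lambda_1(W)=\lambda_\out+o(1),\qquad \lambda_2(W)\le\lambda_*+o(1).
\]
Under $\QQ$ we have $\lambda_1(W)\le\lambda_*+o(1)$, so $\lambda_1(W)$ gives strong detection.
\item Let $(\hat a,\hat b)$ be a unit top eigenvector of $W$, and let $x_*$ span $\ker\cS(\lambda_\out)$. Then
\[
\big(\ang{\hat a,a}^2,\ \ang{\hat b,b}^2\big)=\frac{(x_{*,1}^2,\ x_{*,2}^2)}{-x_*^\top\cS'(\lambda_\out)x_*}+o(1),
\]
and both limits are positive.
\end{enumerate}
\item If $\rho<\kappa$, neither strong detection nor positive-probability weak recovery is possible.
\end{itemize}
\end{theorem}

In the spiked models, put $\lambda_*=1$ and
\[
\kappa=\kappa(\alpha,\beta)=\left(\frac{(1-\tau\alpha^2)(1-\tau\beta^2)}{\tau^2\alpha^2\beta^2}\right)^{1/4},
\qquad
W(\alpha,\beta)=\begin{pmatrix}\bar U&\kappa\bar V\\ \kappa\bar U&\bar V\end{pmatrix}.
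\]
Here $\bar U=\alpha U-\alpha^2I$ in CSWig and $\bar U=\frac{\alpha}{1+\alpha}U^\top U-\alpha\tau I$ in CSWish, and $\bar V$ is formed from $\beta$ and $V$ in the same way.

\begin{theorem}[Spiked models]\label{thm:spiked}
Let $0<\alpha,\beta<\tau^{-1/2}$ and $W=W(\alpha,\beta)$.
\begin{itemize}
\item Suppose $\rho>\kappa$, and let $\cS(z)$ be as in \eqref{eq:S}.
\begin{enumerate}[label=(\roman*)]
\item Every assertion of Theorem~\ref{thm:cca}(i) holds, with $\lambda_*=1$.
\item A unit top eigenvector $(\hat a,\hat b)$ of $W$ has $\ang{\hat a,a}^2=\Omega(1)$ and $\ang{\hat b,b}^2=\Omega(1)$.
\end{enumerate}
\item If $\rho<\kappa$, neither strong detection nor positive-probability weak recovery is possible.
\end{itemize}
\end{theorem}

A search over a finite grid removes the dependence of the statistic on $\alpha$ and $\beta$.

\begin{theorem}[Parameter-free detection and recovery]\label{thm:grid}
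In either spiked model, fix $\varepsilon\in(0,1/4)$ and a mesh $0<\Delta\le\tau^{-1/2}\varepsilon^9$.\footnote{The mesh is printed as $\varepsilon^9$ in \cite{DHL}. This is covered when $\tau\le1$, and in particular in CSWig. For CSWish, the proof in \cite[Appendix E.2.2]{DHL} rescales the strengths by $\sqrt\tau$, which gives the mesh $\tau^{-1/2}\varepsilon^9$. Some rescaling is necessary, since the unscaled grid is empty when $\tau\ge\varepsilon^{-18}$.} Let $\Lambda_\varepsilon$ be the maximum of $\lambda_1(W(\tilde\alpha,\tilde\beta))$ over all $\tilde\alpha,\tilde\beta\in\Delta\mathbb Z\cap(0,\tau^{-1/2})$ with $\kappa(\tilde\alpha,\tilde\beta)<1$.
\begin{enumerate}[label=(\roman*)]
\item Under $\QQ$, $\Lambda_\varepsilon\le1+o(1)$.
\item If $\sqrt\tau\alpha,\sqrt\tau\beta\in(2\varepsilon,1]$ and $\rho>\kappa+\varepsilon$, then $\Lambda_\varepsilon\ge1+\Omega(1)$. A unit top eigenvector at a maximizing grid point has $\ang{\hat a,a}^2=\Omega(1)$ and $\ang{\hat b,b}^2=\Omega(1)$.
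\end{enumerate}
\end{theorem}

\subsection{Related work and connections to our approach}
The thresholds of the spiked models appeared before \cite{DHL}, in the information-theoretic analysis of Yang, Lin and Sen \cite{YLS} for CSWig and in Li's cycle-counting algorithms \cite{Li}. Concurrently with \cite{DHL}, Yang, Sen and Lu \cite{YSL} treated the Wigner model with any fixed number of views, using a statistic that depends on the true correlations. They prove stability of a matrix Dyson equation and study it at $z=1$ through a variational problem. The Hadamard product in \eqref{eq:F} also occurs in their outlier criterion.

The closest work is \cite{DHL} itself, and we keep several of its ideas. One is to bound the null spectrum with Gordon's inequality, a suggestion credited there to Brice Huang. The scalar inequalities in Section~\ref{sec:edge} are streamlined versions of theirs. We also keep their use of a monotone $2\times2$ matrix to count outliers and compute overlaps, which rests on the finite-rank method of \cite{BGN}, and their truncated second moment for the spiked models. They apply Vitali's theorem to obtain convergence of derivatives, whereas here it replaces the whole analysis in the upper half-plane.

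Other ingredients are classical. Deriving a self-consistent equation from a Schur complement is standard \cite{BS}. In the language of free probability, \eqref{eq:dyson} is a subordination equation and the functions $R_i$ are $R$-transforms. Outliers are described in those terms in \cite{BBC}, and spectral edges of Gaussian block matrices are studied in \cite{BCSvH,CY}. We use no theorem from these three papers. Lemma~\ref{lem:cone} is a form of Gordon's ``escape through a mesh'' argument \cite{G88}. Second moment bounds for detection and recovery in spiked models were developed in \cite{BMVVX,PWBM}.

\subsection{Proof outline}
Section~\ref{sec:form} shows that the nonzero eigenvalues of $W$ are always the points $z$ at which
\[
zA^{-1}-(Z_1+y_1y_1^\top)\oplus(Z_2+y_2y_2^\top)
\]
is singular. Here $A$ is a $2\times2$ matrix, and the spikes $y_i$ are independent of the noise matrices $Z_i$. This avoids the four-block linearizations of \cite{DHL}. It also covers misspecified signal strengths, which are analyzed separately there.

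Section~\ref{sec:edge} bounds the null spectrum. One comparison lemma replaces the graph of a Gaussian matrix by a cone, after which no min--max problem has to be solved.

Section~\ref{sec:resolvent} contains the main simplification. The conditional covariance of a column of $Z_i$ is an affine function of the remaining minor, so a single Schur complement closes the self-consistent equation in all three models. We derive the equation only for large real $z$, where it is a contraction, and analyticity carries it to the edge. The value at the edge follows from a matrix version of the identity $z-2=(1-g)^2/g$ for the semicircle equation $z=g+1/g$.

Section~\ref{sec:outlier} reads off the outlier and its eigenvector, and handles the grid by rounding the strengths down. Section~\ref{sec:lower} obtains both impossibility statements from one moment bound, without studying the posterior distribution.

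\subsection{Extensions and open questions}
The proof also shows that there is no outlier when $\rho\le\kappa<1$. It covers the CCA lower bound at $\rho=1<\kappa$, where the conditional likelihood ratio does not exist. We do not revisit the estimation of signal strengths in \cite[Theorem 1.5]{DHL}. Nor do we recover the convergence rates in the intermediate estimates of that paper, which the theorems above do not require. Our argument uses Gaussian comparison and orthogonal invariance, and it would be interesting to find an equally short one for general independent entries.

\section{A common form for the three statistics}\label{sec:form}

In this section, we put the three matrices $W$ into the same form. Until the end of Section~\ref{sec:outlier}, $\rho\in[0,1]$ is arbitrary. A $2\times2$ matrix acts on $\RR^N\oplus\RR^N$ through its tensor product with $I_N$. We index the views by $i=1,2$, so that $(a_1,a_2)=(a,b)$, $(\alpha_1,\alpha_2)=(\alpha,\beta)$ and $(\tau_1,\tau_2)=(\tau_m,\tau_k)$.

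In CCA, assume $\kappa<1$ and set $N=n$, $B=U\oplus V$ and
\[
A=\begin{pmatrix}-\kappa&1\\1&-\kappa\end{pmatrix},\qquad X=X_1\oplus X_2=BB^\top,\qquad\text{so that }W=B^\top AB.
\]
The constants of this model, including a symmetric $2\times2$ matrix $\Gamma$, are
\[
\theta_i=\tau_i,\qquad \mu_i=1,\qquad \nu_i=0,\qquad \Gamma_{ii}=\tau_i,\qquad \Gamma_{12}=\rho/\kappa^2.
\]

In the spiked models, allow $0<\alpha_i\le\tau^{-1/2}$. Fix trial strengths $\tilde\alpha_i\in(0,\tau^{-1/2})$ with $\tilde\kappa:=\kappa(\tilde\alpha_1,\tilde\alpha_2)<1$, and form $\bar U,\bar V,W$ from the trial strengths. Let $N$ be the size of $\bar U$, and set
\[
A=\begin{pmatrix}1&\tilde\kappa\\ \tilde\kappa&1\end{pmatrix},\qquad X=X_1\oplus X_2=\bar U\oplus\bar V,\qquad\text{so that }W=AX.
\]
This $W$ is similar to the symmetric matrix $A^{1/2}XA^{1/2}$. Put $\theta_i=0$ in CSWig and $\theta_i=\tilde\alpha_i/(1+\tilde\alpha_i)$ in CSWish. In both models put
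\begin{gather*}
\nu_i=-\mu_i=(1-\theta_i)\tau\tilde\alpha_i^2,\qquad \gamma_i=(1-\theta_i)\tau\alpha_i\tilde\alpha_i,\\
\Gamma_{ii}=\gamma_i+\theta_i,\qquad \Gamma_{12}=\rho\sqrt{\gamma_1\gamma_2}.
\end{gather*}

\begin{lemma}\label{lem:form}
In each model, $X_i=Z_i+y_iy_i^\top$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $Z_1$, $Z_2$ and $(y_1,y_2)$ are independent, and $\ang{y_i,y_j}=\Gamma_{ij}+o(1)$.
\item $Z_i$ has the law of $X_i$ under $\QQ$, after one column (CCA) or one row (CSWish) of the view is deleted. In particular, its law is invariant under orthogonal conjugation, and $\|Z_i\|=O(1)$.
\item Write $Z_i=\left(\begin{smallmatrix}\zeta_i&\xi_i^\top\\ \xi_i&\hat Z_i\end{smallmatrix}\right)$ with $\zeta_i\in\RR$. Then $\zeta_i=\mu_i+o(1)$. Given $\hat Z_i$, the vector $\xi_i$ is centered Gaussian with covariance $N^{-1}(\nu_iI+\theta_i\hat Z_i+o(1))$, where the error is in operator norm.
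\end{enumerate}
In the spiked models there are also vectors $\eta_1,\eta_2\sim\cN(0,I/N)$, independent of each other and of $(a,b)$, such that $(y_1,y_2,\eta_1,\eta_2)$ is independent of $(Z_1,Z_2)$ and, in norm,
\begin{equation}\label{eq:y}
y_i=\sqrt{\gamma_i}\,a_i+\sqrt{\theta_i}\,\eta_i+o(1).
\end{equation}
\end{lemma}

\begin{proof}
We describe the first view. In each case, the inner products in (a) follow from the law of large numbers. The norm bound in (b) holds because an $\ell\times d$ standard Gaussian matrix has norm $O(\sqrt\ell+\sqrt d)$ w.h.p.\ \cite[Section 4.4]{Ver}.

\emph{CSWig.} Take $Z_1=\tilde\alpha_1\Xi_1-\tilde\alpha_1^2I$ and $y_1=\sqrt{\alpha\tilde\alpha_1}\,a$. All claims are immediate, and $\eta_1$ plays no role.

\emph{CCA.} Take $Z_1=U(I-aa^\top)U^\top$ and $y_1=Ua$. Given $(a,b)$, the Gaussian arrays $U(I-aa^\top)$, $V(I-bb^\top)$ and $(Ua,Vb)$ are uncorrelated, hence independent. The conditional laws of $Z_1$, $Z_2$ and $(y_1,y_2)$ do not depend on $(a,b)$, which gives (a) and (b). For (c), realize $Z_1$ as the Gram matrix of the rows of an $n\times(m-1)$ matrix with $\cN(0,1/m)$ entries. Let $c^\top$ be the first row and $L$ the rest. Then $\zeta_1=\|c\|^2=1+o(1)$, and given $L$ the vector $\xi_1=Lc$ has covariance $\hat Z_1/m$.

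\emph{CSWish.} With $\bar u=u/\|u\|$ and $\eta_1=\Xi_1^\top\bar u$, we have
\[
U^\top U=\Xi_1^\top(I-\bar u\bar u^\top)\Xi_1+(U^\top\bar u)(U^\top\bar u)^\top,
\qquad U^\top\bar u=\sqrt{\alpha/m}\,\|u\|\,a+\eta_1.
\]
Take $Z_1=\theta_1\Xi_1^\top(I-\bar u\bar u^\top)\Xi_1-\tilde\alpha_1\tau I$ and $y_1=\sqrt{\theta_1}\,U^\top\bar u$. Given $u$, the matrix $Z_1$ and the vector $\eta_1$ are independent, with laws that do not depend on $u$. Since $\theta_1=(1-\theta_1)\tilde\alpha_1$, we obtain (a), (b) and \eqref{eq:y}. The Gram matrix computation above now gives $\zeta_1=\tau(\theta_1-\tilde\alpha_1)+o(1)$ and the covariance $\theta_1(\hat Z_1+\tilde\alpha_1\tau I)/m$, which is (c).
\end{proof}

From now on $Z=Z_1\oplus Z_2$, and $Y=y_1\oplus y_2$ is a $2N\times2$ matrix. Thus $X=Z+YY^\top$.

\section{Largest eigenvalue bounds}\label{sec:edge}

In this section, we bound $\lambda_1(W)$ under the null law. We use the following result of \cite{G85}. It is stated there for finite index sets and passes to compact ones by taking finer and finer nets.

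\begin{theorem}[Gordon's inequality]\label{thm:gordon}
Let $\Phi,\Psi$ be centered Gaussian processes with continuous paths on a product $S\times T$ of compact metric spaces. Suppose that $\EE\,\Phi(s,t)\Phi(s',t')\ge\EE\,\Psi(s,t)\Psi(s',t')$, with equality whenever $s=s'$. Then, for every continuous deterministic $\psi$, the variable $\min_s\max_t(\Phi+\psi)$ stochastically dominates $\min_s\max_t(\Psi+\psi)$.
\end{theorem}

\begin{lemma}\label{lem:cone}
For $i=1,2$, let $B_i\in\RR^{\ell_i\times d_i}$, $g_i\in\RR^{d_i}$ and $h_i\in\RR^{\ell_i}$ have $\cN(0,\sigma_i^2)$ entries, all independent. Define the graph and the cone
\[
\mathcal B_i=\{(x,p):p=B_ix\},\qquad
\cC_i=\big\{(x,p):\big\|\,p-\|x\|h_i\big\|\le\ang{g_i,x}\big\}.
\]
Then for every continuous deterministic function $f$,
\[
\PP(f>0\text{ somewhere on }\mathcal B_1\times\mathcal B_2)\le4\,\PP(f>0\text{ somewhere on }\cC_1\times\cC_2).
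\]
\end{lemma}

\begin{proof}
Consider first one matrix, and drop the index. Let $S$ be a compact set of pairs $(x,p)$, let $t$ range over the unit sphere of $\RR^\ell$, and let $\chi\sim\cN(0,\sigma^2)$ be independent of $B$. Put
\[
\Phi=\ang{t,Bx}+\chi\|x\|,\qquad \Psi=\|x\|\ang{t,h}-\ang{g,x},\qquad \psi=-\ang{t,p}.
\]
The covariance of $\Phi$ minus that of $\Psi$ is $\sigma^2(\|x\|\|x'\|-\ang{x,x'})(1-\ang{t,t'})$, so Theorem~\ref{thm:gordon} applies. If $\mathcal B$ meets $S$ and $\chi\le0$, then $\min\max(\Phi+\psi)\le0$. On the other hand, $\min\max(\Psi+\psi)\le0$ exactly when $\cC$ meets $S$. Hence
\[
\PP(\mathcal B\text{ meets }S)\le2\,\PP(\cC\text{ meets }S).
\]
Now let $S$ be a compact subset of the product space. Given $B_2$, the points $(x_1,p_1)$ that can be completed to a point of $S$ by an element of $\mathcal B_2$ form a compact set. So we may replace $\mathcal B_1$ by $\cC_1$ at the cost of a factor $2$. Conditioning on $\cC_1$, we replace $\mathcal B_2$ by $\cC_2$ in the same way. Finally, exhaust the open set $\{f>0\}$ by compact sets.
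\end{proof}

\begin{theorem}\label{thm:edge}
In each model, $\lambda_1(W)\le\lambda_*+o(1)$ under $\QQ$. The same holds if one row or one column is deleted from each view.
\end{theorem}

\begin{proof}
Fix $\delta>0$, and write $x=(x_1,x_2)$ and $p=(p_1,p_2)$. The error terms below depend only on $g_i,h_i$, so they are uniform over the cones. Deleting a row or column changes none of the estimates.

\emph{CCA.} Take $B_1=U$ and $B_2=V$, so that $x^\top Wx=p^\top Ap$ on the graphs. By Lemma~\ref{lem:cone}, it suffices to show that w.h.p.\ $p^\top Ap\le(\lambda_*+\delta)\|x\|^2$ on $\cC_1\times\cC_2$. Maximizing over either variable shows that
\[
2st-\kappa s^2-\kappa t^2\le\lambda_*\min(s^2,t^2)\qquad(s,t\in\RR).
\]
Apply this to each coordinate in an orthonormal basis that starts with $h_1/\|h_1\|$. If $\Pi$ is the projection onto $h_1$, then on the cones
\[
p^\top Ap\le\lambda_*\big(\|(I-\Pi)p_1\|^2+\|\Pi p_2\|^2\big)
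\le\lambda_*\big(\|g_1\|^2\|x_1\|^2+(\|g_2\|+\|\Pi h_2\|)^2\|x_2\|^2\big).
\]
This suffices, since $\|g_i\|=1+o(1)$ and $\|\Pi h_2\|=o(1)$.

\emph{Spiked models.} We must show that $X\preceq(1+\delta)A^{-1}$ w.h.p. In CSWig, write $\Xi_i=(B_i+B_i^\top)/\sqrt2$ with $\sigma_i^2=1/n$. In CSWish, take $B_i=\Xi_i$. On the graphs we have $x_i^\top X_ix_i=q_i$, where respectively
\[
q_i=\sqrt2\,\tilde\alpha_i\ang{x_i,p_i}-\tilde\alpha_i^2\|x_i\|^2,
\qquad
q_i=\theta_i\|p_i\|^2-\tilde\alpha_i\tau\|x_i\|^2.
\]
We claim that on the cone $\cC_i$,
\begin{equation}\label{eq:q}
q_i\le\ang{v_i,x_i}^2+o(1)\|x_i\|^2,
\end{equation}
where $v_i=(g_i+h_i)/\sqrt2$ in CSWig and $v_i=g_i$ in CSWish. In the first case, the cone gives $\ang{x_i,p_i}\le\sqrt2\,\|x_i\|\ang{v_i,x_i}$, and we use $2st-s^2\le t^2$. In the second, it gives $\|p_i\|\le\|h_i\|\|x_i\|+\ang{v_i,x_i}$, and we use $\|h_i\|^2=\tau+o(1)$ and the Cauchy--Schwarz bound $\theta_i(s+t)^2\le\tilde\alpha_is^2+t^2$.

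The vectors $v_1,v_2$ are independent $\cN(0,I/N)$, so they lie within $o(1)$ of an orthonormal pair. Completing the square in either variable gives
\[
(s,t)A^{-1}(s,t)^\top\ge\max(s^2,t^2).
\]
Apply this to each coordinate in an orthonormal basis that starts with that pair. Together with \eqref{eq:q}, it gives $q_1+q_2\le x^\top A^{-1}x+o(1)\|x\|^2$ on the cones. Since $\|x\|^2\le2x^\top A^{-1}x$, Lemma~\ref{lem:cone} with $f=q_1+q_2-(1+\delta)x^\top A^{-1}x$ finishes the proof.
\end{proof}

\section{Analysis of the resolvent}\label{sec:resolvent}

In this section, we find the limit of
\[
\cG(z)=(zA^{-1}-Z)^{-1}
\]
and evaluate it at $\lambda_*$. We write $\cG_{ij}$ for the four $N\times N$ blocks, and $\tr$ for the trace divided by $N$. The matrix $\cG$ can be expressed through the resolvent of a symmetric matrix $H$:
\begin{equation}\label{eq:rep}
\begin{aligned}
z\,\cG(z)&=A+AZ^{1/2}(z-H)^{-1}Z^{1/2}A,&H&=Z^{1/2}AZ^{1/2}&&\text{(CCA)},\\
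\cG(z)&=A^{1/2}(z-H)^{-1}A^{1/2},&H&=A^{1/2}ZA^{1/2}&&\text{(spiked)}.
\end{aligned}
\end{equation}
The first line is the Woodbury identity. By Lemma~\ref{lem:form}(b), the nonzero eigenvalues of $H$ are distributed as those of one of the null matrices in Theorem~\ref{thm:edge}. Hence
\begin{equation}\label{eq:H}
\lambda_1(H)\le\lambda_*+o(1),\qquad \|H\|=O(1).
\end{equation}
Let $\DD=\CC\setminus(-\infty,\lambda_*]$. For a scalar $t$ and a $2\times2$ matrix $M$, put
\[
R_i(t)=\frac{\mu_i+\nu_it}{1-\theta_it},\qquad R(M)=\diag\big(R_1(M_{11}),R_2(M_{22})\big).
\]

\begin{theorem}\label{thm:limit}
There is a unique holomorphic $G:\DD\to\CC^{2\times2}$ such that $G(z)\to0$ as $z\to+\infty$ and
\begin{equation}\label{eq:dyson}
\big(zA^{-1}-R(G(z))\big)\,G(z)=I.
\end{equation}
For real $z>\lambda_*$, the matrix $G(z)$ is real symmetric and $\theta_iG_{ii}(z)<1$. If the pair $(y,y')$ is independent of $Z$ and $\|y\|,\|y'\|=O(1)$, then
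\begin{equation}\label{eq:iso}
y^\top\cG_{ij}(z)\,y'=\ang{y,y'}\,G_{ij}(z)+o(1)
\end{equation}
uniformly on compact subsets of $\DD$. The same holds for the derivatives in $z$.
\end{theorem}

The only concentration estimate needed for the proof is the following one.

\begin{lemma}\label{lem:quad}
Let $M$ be a random real square matrix of size $N$ or $N-1$, with $\|M\|=O(1)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\|C_i\|=O(1)$ and that, given $(M,C_1,C_2)$, the vectors $\xi_i\sim\cN(0,C_i/N)$, $i=1,2$, are independent. Then $\xi_i^\top M\xi_j=\delta_{ij}\tr(C_iM)+o(1)$.
\item Suppose that the law of $M$ is invariant under orthogonal conjugation, and that $(y,y')$ is independent of $M$ with norms $O(1)$. Then $y^\top My'=\ang{y,y'}\tr M+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the conditional mean is $\delta_{ij}\tr(C_iM)$ and the conditional variance is at most $2\|C_i\|\|C_j\|\|M\|^2/N$, so Chebyshev's inequality applies. In (b), we may rotate $(y,y')$ by an independent Haar orthogonal matrix. The two vectors are then bounded linear combinations of a uniform orthonormal pair. By Gram--Schmidt, this pair is within $o(1)$ of two independent $\cN(0,I/N)$ vectors, and (a) applies.
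\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $G_n(z)$ be the $2\times2$ matrix with entries $\tr\cG_{ij}(z)$.

\smallskip\noindent\textbf{Step 1: large real $z$.}
Fix a large real $z$. Let $\hat Z=\hat Z_1\oplus\hat Z_2$ be as in Lemma~\ref{lem:form}(c), and let $\hat\cG=(zA^{-1}-\hat Z)^{-1}$. By the Neumann series, $\cG$ and $\hat\cG$ have norm at most $2\|A\|/z$ w.h.p. The law of each block $\cG_{ij}$ is orthogonally invariant, so Lemma~\ref{lem:quad}(b) gives
\begin{equation}\label{eq:fn}
f_n(z):=y^\top\cG_{ij}(z)\,y'-\ang{y,y'}\,(G_n(z))_{ij}=o(1).
\end{equation}

Now separate the first coordinate of each view from the others. By the Schur complement formula, the $2\times2$ matrix $(e_1^\top\cG_{ij}e_1)$ is the inverse of $zA^{-1}-\Sigma$, where
\[
\Sigma_{ij}=\delta_{ij}\zeta_i+\xi_i^\top\hat\cG_{ij}\xi_j=O(1).
\]
Thus \eqref{eq:fn} with $y=y'=e_1$ yields
\begin{equation}\label{eq:schur}
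zA^{-1}G_n-I=\Sigma G_n+o(1).
\end{equation}
The Schur formula also shows that $\cG$ differs from $\hat\cG$, padded with zeros, by a matrix of rank at most two. This difference has bounded norm, so $\tr\hat\cG_{ij}=(G_n)_{ij}+o(1)$. By Lemmas~\ref{lem:form}(c) and~\ref{lem:quad}(a), the off-diagonal entries of $\Sigma$ are $o(1)$, and
\[
\Sigma_{ii}=\mu_i+\nu_i(G_n)_{ii}+\theta_i\tr(\hat Z_i\hat\cG_{ii})+o(1).
\]
The last trace needs no further estimate. Indeed, $\hat Z\hat\cG=zA^{-1}\hat\cG-I$, so \eqref{eq:schur} gives
\[
\tr(\hat Z_i\hat\cG_{ii})=(zA^{-1}G_n-I)_{ii}+o(1)=\Sigma_{ii}(G_n)_{ii}+o(1).
\]
As $z$ is large, $\theta_i|(G_n)_{ii}|\le1/2$ w.h.p., and solving for $\Sigma_{ii}$ gives $\Sigma=R(G_n)+o(1)$. Therefore
\[
G_n=\varphi_z(G_n)+o(1),\qquad\text{where }\varphi_z(M)=z^{-1}A\big(I+R(M)M\big).
\]
Fix a small closed ball about $0$ in $\CC^{2\times2}$ on which $R$ is smooth. For all large $z$, the map $\varphi_z$ sends this ball into itself and is $\frac12$-Lipschitz there, and $G_n$ lies in the ball w.h.p. Hence $G_n(z)=G(z)+o(1)$, where $G(z)=O(1/z)$ is the unique fixed point in the ball. This proves \eqref{eq:dyson} for large real $z$. With the identity theorem, it also proves the uniqueness assertion.

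\smallskip\noindent\textbf{Step 2: continuation to $\DD$.}
We use Vitali's theorem: a locally bounded sequence of holomorphic functions on a domain, which converges on a set with an accumulation point in the domain, converges locally uniformly together with its derivatives.

Put all $n$ on one probability space. Every subsequence has a further subsequence along which the following hold almost surely: $\limsup\lambda_1(H)\le\lambda_*$; the norms of $Z,y,y'$ are bounded; and $G_n(z)\to G(z)$ and $f_n(z)\to0$ at all large rational $z$. By \eqref{eq:rep}, for each $\delta>0$ the functions $G_n$ and $f_n$ are then eventually holomorphic and locally bounded on $\CC\setminus(-\infty,\lambda_*+\delta]$. So, locally uniformly on $\DD$, $f_n$ tends to zero and $G_n$ tends to a holomorphic extension of $G$. There is only one such extension, so it depends neither on the sample point nor on the subsequence. This proves \eqref{eq:iso} and its differentiated form. For real $z>\lambda_*$, $G(z)$ is real symmetric because $G_n(z)$ is.

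By the identity theorem,
\[
(1-\theta_iG_{ii})\,(zA^{-1}G-I)_{ij}=(\mu_i+\nu_iG_{ii})\,G_{ij}\qquad\text{on }\DD.
\]
If $\theta_iG_{ii}=1$ at some point, the case $j=i$ forces $\theta_i\mu_i+\nu_i=0$. But this constant is positive in all three models. Hence $1-\theta_iG_{ii}$ never vanishes, and \eqref{eq:dyson} holds on $\DD$. Since $1-\theta_iG_{ii}\to1$ at $+\infty$, it is positive on $(\lambda_*,\infty)$.
\end{proof}

It remains to find $G$ at the edge. This is the step at which the particular value of the threshold matters.

\begin{lemma}\label{lem:boundary}
As $z\downarrow\lambda_*$, $G(z)$ converges to $G_*$, where $G_*=A$ in the spiked models and $G_*=\left(\begin{smallmatrix}0&\kappa\\ \kappa&0\end{smallmatrix}\right)$ in CCA.
\end{lemma}

\begin{proof}
For positive definite $M$ and $M_*$, consider the square
\begin{equation}\label{eq:E}
E=(M-M_*)M^{-1}(M-M_*)=M+M_*M^{-1}M_*-2M_*\succeq0.
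\end{equation}
If $M_*$ is fixed and the diagonal of $E$ tends to zero, then $M\to M_*$. Indeed, $E\to0$, so each eigenvalue $t$ of $M_*^{-1/2}MM_*^{-1/2}$ satisfies $t+t^{-1}-2\to0$. Let $z>\lambda_*$ be real.

\emph{Spiked models.} Take $M=G(z)$ and $M_*=A$. The matrix $G(z)$ is positive semidefinite by \eqref{eq:rep} and invertible by \eqref{eq:dyson}. With $s_i=\tau\tilde\alpha_i^2\in(0,1)$, we have
\[
R_i(t)-s_i(t-1)=\frac{s_i\theta_i(t-1)^2}{1-\theta_it}\ge0\qquad\text{whenever }\theta_it<1.
\]
Since $AG^{-1}A=zA-AR(G)A$, it follows that
\[
E_{ii}\le(z-1)+(G_{ii}-1)-\sum_jA_{ij}^2s_j(G_{jj}-1).
\]
The definition of $\tilde\kappa$ reads $(1-s_1)(1-s_2)=\tilde\kappa^4s_1s_2$. Consequently the positive weights $\pi=(\tilde\kappa^2s_1,\,1-s_1)$ satisfy $\sum_i\pi_iA_{ij}^2s_j=\pi_j$. Summing with these weights cancels the terms in $G$ and leaves
\[
\pi_1E_{11}+\pi_2E_{22}\le(\pi_1+\pi_2)(z-1).
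\]
Hence $G(z)\to A$ as $z\downarrow1$.

\emph{CCA.} Let $d_i=z(1-\tau_iG_{ii})>0$ and $D=\diag(d_1,d_2)$, so that $R(G)=zD^{-1}$. Take
\[
M=D-A,\qquad M_*=\lambda_*I-A=\begin{pmatrix}1/\kappa&-1\\-1&1/\kappa\end{pmatrix}\succ0.
\]
Equation \eqref{eq:dyson} becomes $A^{-1}MD^{-1}(zG)=I$. Thus $M$ is invertible, and
\begin{equation}\label{eq:zG}
zG=DM^{-1}A=A+AM^{-1}A.
\end{equation}
As $M\succ0$ for large $z$, continuity gives $M\succ0$ for all $z>\lambda_*$. Note that $A=M_*G_*=G_*M_*$. So \eqref{eq:zG} and \eqref{eq:E} give
\[
zG_{11}=-\kappa+\kappa^2(M_*M^{-1}M_*)_{22}=\kappa^2\big(E_{22}-(d_2-\lambda_*)\big).
\]
Substitute this into $z=d_1+\tau_1zG_{11}$ and use $\kappa^2\sqrt{\tau_1\tau_2}=1$:
\[
\frac{z-\lambda_*}{\sqrt{\tau_1}}=\frac{d_1-\lambda_*}{\sqrt{\tau_1}}-\frac{d_2-\lambda_*}{\sqrt{\tau_2}}+\frac{E_{22}}{\sqrt{\tau_2}}.
\]
Adding the same identity with the views exchanged, we find
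\[
\frac{E_{11}}{\sqrt{\tau_1}}+\frac{E_{22}}{\sqrt{\tau_2}}=\Big(\frac1{\sqrt{\tau_1}}+\frac1{\sqrt{\tau_2}}\Big)(z-\lambda_*).
\]
Hence $M\to M_*$ and $D\to\lambda_*I$. By \eqref{eq:zG}, $G\to M_*^{-1}A=G_*$.
\end{proof}

\section{Outlier analysis}\label{sec:outlier}

We now restore the spikes. Let $\omega(z)=z$ in CCA and $\omega(z)=1$ in the spiked models. With $\circ$ denoting the entrywise product, define
\begin{equation}\label{eq:F}
F_n(z)=\omega(z)\big(I-Y^\top\cG(z)Y\big),\qquad F(z)=\omega(z)\big(I-\Gamma\circ G(z)\big).
\end{equation}
By Theorem~\ref{thm:limit} and Lemma~\ref{lem:form}(a), $F_n=F+o(1)$ and $F_n'=F'+o(1)$, locally uniformly on $(\lambda_*,\infty)$. The matrix in the main theorems is
\begin{equation}\label{eq:S}
\cS=-F\quad\text{(CCA)},\qquad \cS=F/\tau\quad\text{(spiked)}.
\end{equation}
Appendix~\ref{app:dictionary} checks that these are exactly the matrices of \cite{DHL}.

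By Lemma~\ref{lem:boundary}, $F$ has a limit $F_*$ as $z\downarrow\lambda_*$. In CCA and in the spiked models, respectively, it equals
\[
\lambda_*\begin{pmatrix}1&-\rho/\kappa\\-\rho/\kappa&1\end{pmatrix},
\qquad
\begin{pmatrix}(1-\theta_1)(1-\tau\alpha_1\tilde\alpha_1)&-\rho\tilde\kappa\sqrt{\gamma_1\gamma_2}\\
-\rho\tilde\kappa\sqrt{\gamma_1\gamma_2}&(1-\theta_2)(1-\tau\alpha_2\tilde\alpha_2)\end{pmatrix}.
\]
The diagonal entries of $F_*$ are always positive, and $\det F_*<0$ if and only if
\begin{equation}\label{eq:criterion}
\rho>\kappa\quad\text{(CCA)},\qquad
\rho^2\tilde\kappa^2>\prod_{i=1}^2\Big(\frac1{\tau\alpha_i\tilde\alpha_i}-1\Big)\quad\text{(spiked)}.
\end{equation}

\begin{theorem}\label{thm:outlier}
If $\det F_*\ge0$, then $\lambda_1(W)\le\lambda_*+o(1)$. If $\det F_*<0$, then $\det F$ has exactly one zero $\lambda_\out$ in $(\lambda_*,\infty)$, and
\[
\lambda_1(W)=\lambda_\out+o(1),\qquad\lambda_2(W)\le\lambda_*+o(1).
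\]
In the latter case, a unit top eigenvector satisfies the conclusion of Theorem~\ref{thm:cca}(ii) in CCA, and that of Theorem~\ref{thm:spiked}(ii) in the spiked models.
\end{theorem}

\begin{proof}
\textbf{Step 1: reduction to $F_n$.}
Let $z>\max(\lambda_1(H),0)$. In the spiked models, the $z$-eigenspace of $W$ is $\ker(zA^{-1}-X)$. In CCA, the map $w\mapsto\hat w=B^\top w$ is a bijection from this kernel onto the $z$-eigenspace, with inverse $\hat w\mapsto z^{-1}AB\hat w$. Since $X=Z+YY^\top$, the relations
\begin{equation}\label{eq:wx}
x=Y^\top w,\qquad w=\cG(z)Yx
\end{equation}
give a bijection between $\ker(zA^{-1}-X)$ and $\ker F_n(z)$. As $W$ is diagonalizable, the multiplicity of $z$ as an eigenvalue is $\dim\ker F_n(z)$.

\smallskip\noindent\textbf{Step 2: eigenvalues.}
Differentiating \eqref{eq:rep} gives $F_n'(z)\succeq I$ in CCA. In the spiked models it gives
\[
F_n'(z)=Y^\top A^{1/2}(z-H)^{-2}A^{1/2}Y\succeq\frac{1-\tilde\kappa}{(z+\|H\|)^2}\,\diag(\|y_1\|^2,\|y_2\|^2).
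\]
By \eqref{eq:H}, the limit satisfies $F'\succ0$ in both cases. So the ordered eigenvalues of $F_n$ and of $F$ are strictly increasing. The diagonal of $F$ is positive on $(\lambda_*,\infty)$, since that of $F_*$ is, and hence the larger eigenvalue of $F$ is positive there. The smaller eigenvalue is positive for large $z$, because $G(z)\to0$. It therefore has one zero $\lambda_\out$ if $\det F_*<0$, and is positive throughout otherwise.

Fix a small $\delta>0$. By \eqref{eq:H}, w.h.p.\ Step 1 and the monotonicity of $F_n$ apply on all of $[\lambda_*+\delta,\infty)$. If $\det F_*\ge0$, then $F_n(\lambda_*+\delta)\succ0$ w.h.p., and $W$ has no eigenvalue in this interval. If $\det F_*<0$, then w.h.p.\ the eigenvalues of $F_n$ have the same signs as those of $F$ at the three points $\lambda_*+\delta$ and $\lambda_\out\pm\delta$. So $W$ has exactly one eigenvalue in $[\lambda_*+\delta,\infty)$, counted with multiplicity, and it lies within $\delta$ of $\lambda_\out$.

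\smallskip\noindent\textbf{Step 3: overlaps.}
Suppose $\det F_*<0$, and let $\lambda=\lambda_1(W)$. Let $w=(w_1,w_2)$ and $x$ correspond to the unit top eigenvector as in Step 1. The kernel of $F(\lambda_\out)$ is spanned by a unit vector $x_*$. Both coordinates of $x_*$ are nonzero, because the diagonal of $F(\lambda_\out)$ is positive. From $F_n(\lambda)x=0$ and $F_n(\lambda)=F(\lambda_\out)+o(1)$, we get
\begin{equation}\label{eq:direction}
x/\|x\|=\pm x_*+o(1).
\end{equation}

In CCA, $y_1=Ua$ and $y_2=Vb$, so $x=(\ang{\hat a,a},\ang{\hat b,b})$. Using $\cG'=-\cG A^{-1}\cG$ and $F_n(\lambda)x=0$, we have
\[
1=\|B^\top w\|^2=\lambda\,w^\top A^{-1}w=x^\top F_n'(\lambda)\,x.
\]
With \eqref{eq:direction}, this gives $x_i^2=x_{*,i}^2/\big(x_*^\top F'(\lambda_\out)x_*\big)+o(1)$. This is the stated formula, and both limits are positive.

In the spiked models, $w=(\hat a,\hat b)$ is a unit vector. Since $\|Y\|$ and $\|\cG(\lambda)\|$ are $O(1)$, \eqref{eq:wx} shows that $\|x\|$ is both $O(1)$ and $\Omega(1)$. By \eqref{eq:direction}, $|x_i|=\Omega(1)$ for $i=1,2$. Next, $\ang{\eta_i,y_j}=\delta_{ij}\sqrt{\theta_i}+o(1)$, so \eqref{eq:iso} yields
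\[
\ang{\eta_i,w_i}=\sum_j\eta_i^\top\cG_{ij}(\lambda)\,y_j\,x_j=\sqrt{\theta_i}\,G_{ii}(\lambda_\out)\,x_i+o(1).
\]
Inserting \eqref{eq:y} into $x_i=\ang{y_i,w_i}$, we conclude that
\[
\sqrt{\gamma_i}\,\ang{a_i,w_i}=\big(1-\theta_iG_{ii}(\lambda_\out)\big)\,x_i+o(1).
\]
The factor in parentheses is positive by Theorem~\ref{thm:limit}. Hence $\ang{a_i,w_i}^2=\Omega(1)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cca} and~\ref{thm:spiked} for $\rho>\kappa$]
Here $\kappa<1$. In the spiked models take $\tilde\alpha_i=\alpha_i$, so that the product in \eqref{eq:criterion} equals $\kappa^4$. In every model the criterion is then $\rho>\kappa$, and Theorems~\ref{thm:edge} and~\ref{thm:outlier} give (i) and (ii). The test may reject when $\lambda_1(W)>\lambda_*+\delta_n$, where $\delta_n\downarrow0$ slowly enough for the null bound to apply. This choice does not involve $\rho$.
\end{proof}

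\begin{proof}[Proof of Theorem~\ref{thm:grid}]
The grid is finite and does not depend on $n$, so (i) follows from Theorem~\ref{thm:edge}.

For (ii), let $\tilde\alpha_i$ be the largest multiple of $\Delta$ strictly below $\alpha_i$. Then $\sqrt\tau\tilde\alpha_i$ is within $\varepsilon^9$ of $\sqrt\tau\alpha_i$, and both lie in $[3\varepsilon/2,1]$. On $[3\varepsilon/2,1]^2$, the partial derivatives of $(s^{-2}-1)(t^{-2}-1)$ are at most $2(3\varepsilon/2)^{-5}<\varepsilon^{-5}/2$ in absolute value. Hence
\[
\tilde\kappa^4\le\kappa^4+\varepsilon^4\le(\kappa+\varepsilon)^4<\rho^4\le1,
\]
and $(\tilde\alpha_1,\tilde\alpha_2)$ belongs to the grid. Because $\tilde\alpha_i\le\alpha_i$, the product in \eqref{eq:criterion} is at most $\tilde\kappa^4<\rho^2\tilde\kappa^2$. So this grid point has an outlier, and $\Lambda_\varepsilon\ge1+\Omega(1)$.

By Theorem~\ref{thm:outlier}, w.h.p.\ no grid point with $\det F_*\ge0$ attains the maximum. The same theorem gives the overlap bounds at each of the finitely many other points.
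\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, we prove the assertions of Theorems~\ref{thm:cca} and~\ref{thm:spiked} for $\rho<\kappa$. Let $\vartheta$ denote all the hidden variables, and let $\vartheta'$ be an independent copy. Let $L_\vartheta$ be the density, with respect to $\QQ$, of the law of $(U,V)$ given $\vartheta$. For a set $\cE$ of prior probability $1-o(1)$, put
\[
K=\mathbf 1_\cE(\vartheta)\,\mathbf 1_\cE(\vartheta')\,\EE_\QQ[L_\vartheta L_{\vartheta'}].
\]

\begin{lemma}\label{lem:moment}
Suppose that $\EE K^p=O(1)$ for some fixed $p>1$. Then there is a constant $C$ such that, for all large $n$, every test $0\le\phi\le1$ and every estimator with $\|\hat a\|,\|\hat b\|\le1$ satisfy
\begin{equation}\label{eq:lower}
\EE_{\cP_\rho}[\phi\,\mathbf 1_\cE]\le C\sqrt{\EE_\QQ\phi},
\qquad
\EE_{\cP_\rho}\big[(\ang{\hat a,a}^2+\ang{\hat b,b}^2)\mathbf 1_\cE\big]\le\frac C{\sqrt n}.
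\end{equation}
In particular, strong detection and positive-probability weak recovery are impossible.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz,
\[
\EE_{\cP_\rho}[\phi\,\mathbf 1_\cE]=\EE_\QQ\big[\phi\,\EE_\vartheta[L_\vartheta\mathbf 1_\cE]\big]\le(\EE_\QQ\phi)^{1/2}(\EE K)^{1/2}.
\]
In the same way, with $M=\EE_\vartheta[L_\vartheta\mathbf 1_\cE\,aa^\top]$,
\[
\EE_{\cP_\rho}[\ang{\hat a,a}^2\mathbf 1_\cE]=\EE_\QQ[\hat a^\top M\hat a]\le\big(\EE_\QQ\|M\|_{\mathrm F}^2\big)^{1/2}=\big(\EE[\ang{a,a'}^2K]\big)^{1/2}.
\]
Under the Gaussian and spherical priors, every fixed moment of $\sqrt n\ang{a,a'}$ is bounded. So H\"older's inequality gives $\EE[\ang{a,a'}^2K]=O(1/n)$. The same argument applies to $b$, which proves \eqref{eq:lower}.

By the first bound, a test whose rejection probability tends to zero under $\QQ$ has the same property under $\PP_\rho$. By the second bound and Markov's inequality, the overlaps of any estimator are $o(1)$.
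\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spiked} for $\rho<\kappa$]
Let $\cE$ be the event that $\|a\|^2$, $\|b\|^2$ and $\ang{a,b}$, and in CSWish also $\|u\|^2/m$ and $\|v\|^2/m$, are within $n^{-1/4}$ of their means. Given $\vartheta$, the observations are a shift of the Gaussian noise. Hence $\EE_\QQ[L_\vartheta L_{\vartheta'}]$ equals
\begin{align*}
&\exp\Big(\frac n2\big(\alpha^2\ang{a,a'}^2+\beta^2\ang{b,b'}^2\big)\Big)&&\text{in CSWig},\\
&\exp\big(\alpha\ang{u,u'}\ang{a,a'}+\beta\ang{v,v'}\ang{b,b'}\big)&&\text{in CSWish}.
\end{align*}
Put $t=\sqrt{\tau N}\,(\alpha\ang{a,a'},\beta\ang{b,b'})$. Drop the indicator of $\vartheta'$, and in CSWish integrate over $u',v'$. In both models we obtain, uniformly over $\vartheta\in\cE$,
\[
\EE[K^p\mid\vartheta]\le\EE\big[\exp\big(\tfrac12(p^2+o(1))\|t\|^2\big)\,\big|\,\vartheta\big].
\]
Given $\vartheta\in\cE$, the vector $t$ is centered Gaussian with covariance $Q+o(1)$, again uniformly, where
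\[
Q=\tau\begin{pmatrix}\alpha^2&\rho^2\alpha\beta\\ \rho^2\alpha\beta&\beta^2\end{pmatrix}.
\]
The diagonal of $I-Q$ is positive, and its determinant is $\tau^2\alpha^2\beta^2(\kappa^4-\rho^4)>0$. So $p^2Q\prec I$ for some $p>1$. For this $p$ we have $\EE K^p\le\det(I-p^2Q)^{-1/2}+o(1)$, and Lemma~\ref{lem:moment} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cca} for $\rho<\kappa$]
Take $\cE$ to be the whole space, and suppose first that $\rho<1$. Let $h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, row $\ell$ has likelihood ratio
\[
\sum_{j\ge0}\rho^j\,h_j\big(\sqrt m\,(Ua)_\ell\big)\,h_j\big(\sqrt k\,(Vb)_\ell\big).
\]
For standard Gaussians $g,g'$ with correlation $c$, we have $\EE\,h_i(g)h_j(g')=\delta_{ij}c^j$. Summing the resulting geometric series in each row gives
\[
K=\big(1-\rho^2\ang{a,a'}\ang{b,b'}\big)^{-n}.
\]
The two overlaps are independent and symmetric, and $\EE\ang{a,a'}^{2j}=\prod_{l=0}^{j-1}\frac{2l+1}{m+2l}$. The binomial series therefore gives
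\[
\EE K^p=\sum_{j\ge0}\rho^{4j}\prod_{l=0}^{j-1}\frac{2l+1}{2l+2}\cdot\frac{(np+2l)(np+2l+1)}{(m+2l)(k+2l)}.
\]
Since $(m+2l)(k+2l)\ge(\sqrt{mk}+2l)^2$, we get
\begin{equation}\label{eq:series}
\EE K^p\le\sum_{j\ge0}\prod_{l=0}^{j-1}(\rho^2c_l)^2,\qquad c_l=\frac{np+1+2l}{\sqrt{mk}+2l}.
\end{equation}
Now $c_l\le\max(1,c_0)$ and $c_0\to p/\kappa^2$. Choose $p>1$ with $p\rho^2<\kappa^2$. For large $n$, the series \eqref{eq:series} is then dominated by a fixed convergent geometric series, and Lemma~\ref{lem:moment} applies.

It remains to treat $\rho=1<\kappa$. Choose $1<p<\kappa^2$ and a constant $J$ with $p/\kappa^2<J/(J+2)$. For large $n$ we have $c_0\le J/(J+2)$ and $\sqrt{mk}\ge J+2$, so
\[
1-c_l=(1-c_0)\frac{\sqrt{mk}}{\sqrt{mk}+2l}\ge\frac2{J+2+2l}.
\]
Telescoping gives $\prod_{l<j}c_l\le J/(J+2j)$, which is square-summable in $j$. Thus \eqref{eq:lower} holds with one constant $C$ for all $\rho<1$. For fixed $n$, $\cP_\rho$ converges weakly to $\cP_1$ as $\rho\uparrow1$. So \eqref{eq:lower} holds at $\rho=1$ for continuous tests and estimators. It extends to measurable ones by approximation in $L^1(\PP_1+\QQ)$.
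\end{proof}

\appendix

\section{Identification of the matrix \texorpdfstring{$\cS$}{S}}\label{app:dictionary}

In \cite{DHL}, $\cS$ is defined through a solution $(r,s,T)$ of a system of equations, selected by the condition $\Im r,\Im s>0$ for $\Im z>0$ and then continued to $(\lambda_*,\infty)$. We check here that this agrees with \eqref{eq:S}. Write $(r_1,r_2)=(r,s)$, and take $\tilde\alpha_i=\alpha_i$.

For CCA, their system and their matrix are
\begin{gather*}
r_i^{-1}=-z-\kappa\tau_iT_{ii},\qquad T^{-1}=-\kappa\big(A^{-1}+\diag(r_1,r_2)\big),\\
\cS_{ii}=r_i^{-1},\qquad \cS_{12}=-\rho T_{12}/\kappa.
\end{gather*}
By \eqref{eq:dyson}, a solution is $T=-zG/\kappa$ and $r_i=-1/(z-\tau_izG_{ii})$. It gives $\cS=-F$.

For the spiked models, let $\hat T=A^{1/2}TA^{1/2}$. Their system is $\hat T^{-1}=-zA^{-1}-\diag(c_1,c_2)$. In CSWig,
\[
r_i=\hat T_{ii},\qquad c_i=\alpha_i^2(1+r_i),\qquad
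\cS_{ii}=1+\alpha_i^2\hat T_{ii},\qquad \cS_{12}=\rho\alpha\beta\,\hat T_{12}.
\]
In CSWish,
\begin{gather*}
r_i=-1/(1+\theta_i\hat T_{ii}),\qquad c_i=\tau(\alpha_i+\theta_ir_i),\\
\cS_{ii}=\alpha_i\theta_i\hat T_{ii}-1/(\tau r_i),\qquad \cS_{12}=\rho\sqrt{\alpha\beta\theta_1\theta_2}\,\hat T_{12}.
\end{gather*}
In both models, the choice $\hat T=-G$ gives $c_i=-R_i(G_{ii})$. So it solves the system, and it gives $\cS=F/\tau$.

Finally, \eqref{eq:rep} shows that $\Im(\omega G_{ii})\le0$ when $\Im z>0$. In all three models this implies $\Im r_i\ge0$. The functions $r_i$ are nonconstant, since $zG(z)\to A$ at $+\infty$, so the inequality is strict by the open mapping theorem. Our solution is therefore the one selected in \cite{DHL}.

\begin{thebibliography}{99}
\small

\bibitem{BS} Z.~Bai and J.~W.~Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

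\bibitem{BBP} J.~Baik, G.~Ben~Arous and S.~P\'ech\'e, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, \emph{Ann. Probab.} 33 (2005), 1643--1697.

\bibitem{BCSvH} A.~S.~Bandeira, G.~Cipolloni, D.~Schr\"oder and R.~van~Handel, Matrix concentration inequalities and free probability II. Two-sided bounds and applications, arXiv:2406.11453.

\bibitem{BMVVX} J.~Banks, C.~Moore, R.~Vershynin, N.~Verzelen and J.~Xu, Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization, arXiv:1607.05222.

\bibitem{BBC} S.~T.~Belinschi, H.~Bercovici and M.~Capitaine, On the outlying eigenvalues of a polynomial in large independent random matrices, arXiv:1703.08102.

\bibitem{BGN} F.~Benaych-Georges and R.~R.~Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, \emph{Adv. Math.} 227 (2011), 494--521.

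\bibitem{CY} B.~Collins and Y.~Yamagishi, A Sudakov--Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums, arXiv:2606.21137.

\bibitem{DHL} H.~Du, H.~Hu and S.~Lepsveridze, Optimal spectral algorithms for correlated two-view models in high dimensions, arXiv:2605.19364.

\bibitem{G85} Y.~Gordon, Some inequalities for Gaussian processes and applications, \emph{Israel J. Math.} 50 (1985), 265--289.

\bibitem{G88} Y.~Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988, 84--106.

\bibitem{Li} Z.~Li, The algorithmic phase transition in correlated spiked models, arXiv:2511.06040.

\bibitem{PWBM} A.~Perry, A.~S.~Wein, A.~S.~Bandeira and A.~Moitra, Optimality and sub-optimality of PCA I: Spiked random matrix models, \emph{Ann. Statist.} 46 (2018), 2416--2451.

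\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{YLS} X.~Yang, B.~Lin and S.~Sen, Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models, arXiv:2401.08167.

\bibitem{YSL} X.~Yang, S.~Sen and Y.~M.~Lu, Sharp spectral thresholds for multi-view spiked Wigner models, arXiv:2605.19894.

\end{thebibliography}

\end{document}
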